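\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Serv}[1]{{\rm Serv}^{(#1)}}

\title{On the Optimal Rate of PIR with Sublinear Access Number\\ for MDS Coded Servers without Extra Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider private information retrieval (PIR) from $M$ records of $L$ symbols each, kept on $N$ servers by an $[N,K]$ MDS code with no extra storage, where any $T$ servers may collude. If the records are encoded separately, the servers must read $ML$ symbols per retrieval on average. We determine the highest rate at which they can read $o(ML)$ symbols when the records may be encoded jointly. We consider one-round, zero-error schemes in which the positions read by a server depend only on its query. The parameters $N,K,T$ and a field of size at least $N$ are fixed, and $M$ grows.

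For $N>K+T$ the answer is $R^*=1-(K+T)/N$. We first prove that every scheme of rate $R>R^*$ reads at least $(R-R^*)^2ML/12$ symbols, for every $L$, even if the code and the answers are nonlinear. We then construct MDS codes and schemes of rate exactly $R^*$ that read only $O(L)$ symbols, with $L=2^{O(M\log^4M)}$. For $T=1$ we also attain $R^*$ with $L=K(N-K-1)$ while reading $O(M^{1-\delta})$ symbols, for a constant $\delta>0$. For $N=K+T$, the least number of symbols read per retrieved symbol, over all $L$ and all rates, is $\Theta(\sqrt M)$.
\end{abstract}

\section{Introduction}\label{sec1}

In private information retrieval (PIR), introduced by Chor et al.\ \cite{CGKS}, a user fetches one of $M$ records from $N$ servers, and no set of $T$ servers may learn which one. When the records are long, the cost of communication is dominated by the download. The \emph{rate} of a scheme is the record length $L$ divided by the download size, and the best rate is the \emph{capacity} \cite{SJ}. Two further quantities govern the implementation. The \emph{sub-packetization} is the record length $L$ that the scheme requires. The \emph{access number} $\omega$ is the total number of stored symbols that the servers read. Two lines of work are relevant here.

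{\it Coded PIR:} Each record is cut into stripes, and each stripe is encoded by the same $[N,K]$ MDS code. For $T=1$, the rate $1-K/N$ is achievable \cite{TGE}, and the capacity tends to this value as $M$ grows \cite{BU}. For general $T$, the star product scheme \cite{FGHK} has rate $1-(K+T-1)/N$. Xu and Zhang \cite{XZ} showed that, for linear capacity-achieving schemes with $T=1$ and fixed answer lengths, the optimal sub-packetization is $K(N/\gcd(N,K))^{M-1}$ and the optimal access number is $ML$. Answers of variable length reduce the sub-packetization to a constant \cite{ZTSL,ZYQT}. Sun and Tian \cite{ST} proposed encoding the records jointly by one MDS array code. This improves the rate for certain parameters, see also \cite{XSLF}.

{\it PIR with preprocessing:} Beimel, Ishai and Malkin \cite{BIM} proved that servers holding the plain database must read a linear part of it, and they avoided this by storing a larger data structure. Zhang, Yaakobi, Etzion and Schwartz \cite{ZYES} asked for the tradeoff between rate, storage and access, and used covering codes to save a constant factor in access with a constant factor of extra storage. Much smaller access is possible if the number of servers grows with the database \cite{Lav,LLFP}. For two servers and $n$ bits of data, Henzinger and Ragavan achieved access $O(n^{0.82})$ with quasilinear storage \cite{HR1}, and very recently with $n+1$ bits per server \cite{HR2}. In their schemes the download grows polynomially with $n$, so the rate tends to zero.

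This paper starts from the bound $\omega\ge ML$ of \cite{XZ}. For separately encoded records it holds at every rate, by the argument of \cite{BIM}: at least $L$ coded symbols of a record are read when it is wanted, and by privacy the expected number is the same when it is not. In the repair problem for distributed storage, access is reduced at no cost in storage by designing the MDS array code for the purpose \cite{YB}. We ask the same question for PIR. Can an MDS code with no extra storage support retrieval at a positive rate with $\omega=o(ML)$, and what is the best such rate?

We answer this for one-round, zero-error schemes in which each server chooses the positions to read from its query alone, as in \cite{XZ}. Put
\[
R^*=1-\frac{K+T}{N}.
\]
The constructions need a field $\F_q$ with $q\ge N$, and all asymptotic notation treats $N,K,T,q$ as fixed. We obtain the following results.
\begin{enumerate}
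\item A lower bound on the access number (Theorem \ref{thm:lower}). For $N\ge K+T$, every scheme of rate $R>R^*$ on any MDS code has $\omega\ge (R-R^*)^2ML/12$. Neither linearity nor a bound on $L$ is assumed.
\item A scheme of rate exactly $R^*$ with $\omega=O(L)$, for all $N>K+T$ (Theorem \ref{thm:main}). The servers thus read the equivalent of a constant number of records, however many records they hold. The sub-packetization is $2^{O(M\log^4M)}$.
\item The order of the least $\omega/L$ over all rates and all $L$ (Corollary \ref{cor:final}). It is $\Theta(1)$ for $N>K+T$, $\Theta(\sqrt M)$ for $N=K+T$, and $\Theta(M)$ for $N<K+T$.
\item For $T=1$ and $N\ge K+2$, a scheme of rate $R^*$ with constant sub-packetization $L=K(N-K-1)$, in which the servers perform $O(M^{1-\delta})$ reads and field operations for a constant $\delta>0$ (Theorem \ref{thm:short}).
\end{enumerate}
So the least value of $\omega/L$ jumps from a constant to a linear function of $M$ at the rate $R^*$, which is the rate of \cite{TGE,FGHK} minus $1/N$. Compared with \cite{HR2}, our fourth result stores exactly a $1/K$ fraction of the database per server and has the optimal rate, but its access exponent is much closer to $1$.

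The constructions combine known tools: coded caching \cite{MN}, piggybacking \cite{RSR}, replicated secret sharing \cite{ISN,CDI}, and star product decoding \cite{FGHK}. Coded caching provides hints from which any linear combination of the records can be computed with few reads. There is no room for the hints, so each server adds them onto symbols that it already stores. Cancelling these carrier symbols costs $1/N$ in rate, and the lower bound shows that this loss cannot be avoided.

Section \ref{sec2} gives the model and recalls star product decoding. Section \ref{sec3} proves the lower bound. Section \ref{sec4} presents the general scheme, and Section \ref{sec5} presents the scheme with constant sub-packetization.

\section{Preliminaries}\label{sec2}

\subsection{Notations and the PIR model}

We write $[n]=\{1,\dots,n\}$, and $[i=j]$ is $1$ if $i=j$ and $0$ otherwise. The unit vector at position $\theta$ is $e_\theta$. Let $\F=\F_q$ have characteristic $p$. If $S$ is a set of coordinates, $\F^S$ also denotes the space of vectors supported on $S$. Entropies are taken to base $q$. Throughout, $1\le K,T\le N$.

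The records $W_1,\dots,W_M$ are independent and uniform on $\F^L$. We put $W_J=(W_j)_{j\in J}$ and $W=W_{[M]}$.

\begin{definition}[Storage code]
In an \emph{$[N,K]$ storage code with excess $\Delta\ge0$}, the $i$th server $\Serv{i}$ stores a function $X^{(i)}\in\F^{ML/K+\Delta}$ of $W$, and the contents of any $K$ servers determine $W$. The code is \emph{MDS} if $\Delta=0$.
\end{definition}

The case $\Delta=0$ is the joint coding model of \cite{ST}. All our constructions have $\Delta=0$. Positive excess appears only in the lower bound.

To retrieve $W_\theta$, the user draws queries $(Q^{(1)}_\theta,\dots,Q^{(N)}_\theta)$ from a finite set, independently of $W$. On receiving its query, $\Serv{i}$ reads some symbols of $X^{(i)}$ and returns a string over $\F$, which is an arbitrary function of the query and of the symbols read. The positions read and the length of the answer are determined by the query. Two conditions are required.
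\begin{itemize}
\item[(1)] {\it Correctness:} For every $\theta$ and every possible value of the queries, the answers determine $W_\theta$.
\item[(2)] {\it Privacy:} For every $\Gamma\subseteq[N]$ with $|\Gamma|=T$, the distribution of $Q^\Gamma_\theta=(Q_\theta^{(i)})_{i\in\Gamma}$ does not depend on $\theta$.
\end{itemize}

\begin{definition}[Rate and access number]
Let $D_i$ be the expected length of the answer of $\Serv{i}$, and let $\omega_i$ be the expected number of symbols it reads. The download size is $D=\sum_iD_i$, the rate is $R=L/D$, and the access number is $\omega=\sum_i\omega_i$.
\end{definition}

By privacy these quantities do not depend on $\theta$, and by correctness $D\ge L$ and $\omega\ge L$. For $\Gamma\subseteq[N]$ we write $D_\Gamma=\sum_{i\in\Gamma}D_i$ and $\omega_\Gamma=\sum_{i\in\Gamma}\omega_i$. Our constructions have answers of fixed length, and their bounds on access hold for every value of the queries.

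\subsection{Retrieval from Reed--Solomon stripes}\label{sec2b}

Suppose $q\ge N$ and fix distinct $\alpha_1,\dots,\alpha_N\in\F$. Let $\cP_k$ be the space of polynomials over $\F$ of degree less than $k$. A \emph{stripe} is an element of $\cP_K$, so a record of $K\ell$ symbols is a vector $c_j\in\cP_K^\ell$ of $\ell$ stripes. The \emph{share} of $\Serv{i}$ is $(c_j(\alpha_i))_{j\in[M]}$. In a \emph{re-encoded Reed--Solomon code}, each server stores an invertible linear image of its own share. Any $K$ shares determine all stripes, so such a code is MDS.

For two tuples of vectors $(y_i)_{i\in[N]}$ and $(y'_i)_{i\in[N]}$, we write $y_i\equiv y'_i$ if there is one vector $\phi$ with entries in $\cP_{K+T}$ such that $y_i-y_i'=\phi(\alpha_i)$ for all $i$. The vector $\phi$ may depend on the data and on the user's choices. This relation is preserved by linear combinations whose coefficients do not depend on $i$.

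\begin{definition}[Selector]
Consider a re-encoded Reed--Solomon code with $\ell$ stripes per record. A \emph{selector of cost $w$} specifies random queries for each $\theta\in[M]$ and $j\in[N]$, satisfying the privacy condition for each fixed $j$. On these queries the servers read at most $w$ symbols in total, and $\Serv{i}$ computes $y_i\in\F^\ell$ such that
\[
y_i\equiv[i=j]\,c_\theta(\alpha_i).
\]
\end{definition}

The next lemma is the decoding method of \cite{FGHK}, with one more dimension of interference.

\begin{lemma}\label{lem:star}
Let $d=N-K-T\ge1$. A selector of cost $w$ with $\ell$ stripes per record yields an MDS code and a PIR scheme with $L=Kd\ell$, rate $R^*$ and $\omega\le Kdw$.
\end{lemma}
\begin{proof}
Cut each record into $d$ slices of $\ell$ stripes. For each $b\in[d]$, store the $b$th slices of all records by the given code. For each $k\in[K]$ and $b\in[d]$, run the selector on slice $b$ with $j=k+b-1$, using fresh randomness. For each $k$, every server returns the sum over $b$ of the vectors it has computed. The scheme is private because the runs are independent and each is private.

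Fix $k$. The answer of $\Serv{k+b-1}$ is its share of slice $b$ of $W_\theta$ plus $\phi(\alpha_{k+b-1})$, for one vector $\phi$ with entries in $\cP_{K+T}$. The other $K+T$ servers return $\phi(\alpha_i)$. The user interpolates $\phi$ and subtracts it. As $k$ ranges over $[K]$, the user obtains $K$ distinct shares of each slice, and hence $W_\theta$. Finally, $D=KN\ell$, so the rate is $d/N=R^*$.
\end{proof}

\section{The Lower Bound on Access Number}\label{sec3}

This section proves the following bound, which applies to all storage codes and all schemes of Section \ref{sec2}.

\begin{theorem}\label{thm:lower}
Let $N\ge K+T$. Every PIR scheme of rate $R>R^*$ on an $[N,K]$ storage code with excess $\Delta$ satisfies
\begin{equation}\label{eq:lower}
\omega\,(D+K\Delta)\ \ge\ \frac{M}{12}\,(L-R^*D)^2 .
\end{equation}
In particular, on an MDS code, $\omega\ge(R-R^*)^2ML/12$.
\end{theorem}

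The idea is that two groups of servers contribute little to the decoding. The queries of $T$ servers can be held fixed while many records are retrieved, so their answers are shared among all those records. Any $K$ other servers store independent symbols. We show in Section \ref{sec3a} that a few of these symbols, read with probabilities that do not depend on the wanted record, reveal little about a typical small set of records.

\subsection{Information in the accessed symbols}\label{sec3a}

Fix $\Lambda\subseteq[N]$ with $|\Lambda|=K$. List the $n=ML+K\Delta$ symbols stored by these servers as $Y_1,\dots,Y_n$. Let $\pi_a$ be the probability that $Y_a$ is read, which by privacy does not depend on $\theta$. We order the list so that $\pi_1\ge\dots\ge\pi_n$. Note that $\sum_a\pi_a=\omega_\Lambda$.

\begin{lemma}\label{lem:weights}
Let $J_1,\dots,J_b$ be disjoint subsets of $[M]$. For at least one set $J$ among them there are numbers $\eta_1,\dots,\eta_n\ge0$ such that
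\begin{equation}\label{eq:weights}
\sum_{a=1}^n\pi_a\eta_a\le\frac{\omega_\Lambda}{b}
\qquad\text{and}\qquad
I(W_J;Y_S)\le K\Delta+\sum_{a\in S}\eta_a\quad\text{for all }S\subseteq[n].
\end{equation}
\end{lemma}
\begin{proof}
Put $\zeta_a=1-H(Y_a\mid Y_{[a-1]})$ and $\eta_{J,a}=I(Y_a;W_J\mid Y_{[a-1]})$. Both are nonnegative. Since $H(Y_{[n]})=ML$, we have $\sum_a\zeta_a=K\Delta$. For every $J$ and $S$, the chain rule and the fact that conditioning reduces entropy give
\[
I(W_J;Y_S)\le|S|-\sum_{a\in S}H(Y_a\mid Y_{[a-1]},W_J)
=\sum_{a\in S}(\zeta_a+\eta_{J,a})\le K\Delta+\sum_{a\in S}\eta_{J,a}.
\]
The variables $W_{J_1},\dots,W_{J_b}$ are independent. Hence for every $k\in[n]$,
\[
\sum_{g=1}^b\sum_{a=1}^k\eta_{J_g,a}=\sum_{g=1}^bI(W_{J_g};Y_{[k]})\le I(W;Y_{[k]})\le k .
\]
Multiply this by $\pi_k-\pi_{k+1}\ge0$, where $\pi_{n+1}=0$, and sum over $k$. The result is
$\sum_g\sum_a\pi_a\eta_{J_g,a}\le\sum_a\pi_a=\omega_\Lambda$.
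Choose $J=J_g$ with the smallest inner sum, and let $\eta_a=\eta_{J,a}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
We proceed in three steps.

{\it (1) Retrieve many records with one answer from $T$ servers.}
Let $\Xi$ consist of the $N-K-T$ servers with the smallest $D_i$, so that $D_\Xi\le R^*D$. Split the remaining servers into a set $\Gamma$ of size $T$ and a set $\Lambda$ of size $K$. Draw $Q^\Gamma$ from the distribution that it has for every $\theta$. Then, for each $\theta\in[M]$, draw the other queries for $W_\theta$ from their conditional distribution given $Q^\Gamma$. Each of the $M$ query tuples has its correct distribution, and all of them produce the same answers from $\Gamma$.

{\it (2) Prove that, for every $t\in[M]$,}
\begin{equation}\label{eq:t}
L\le R^*D+\frac{D+K\Delta}{t}+\frac{\omega}{\lfloor M/t\rfloor}.
\end{equation}
Apply Lemma \ref{lem:weights} to $b=\lfloor M/t\rfloor$ disjoint sets of size $t$, obtaining $J$ and $\eta_1,\dots,\eta_n$. These do not depend on the values of the queries.

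Now fix the values of all queries. Let $S$ be the set of positions read in $\Lambda$ for at least one $\theta\in J$. By correctness, $W_J$ is determined by $Y_S$, the common answers of $\Gamma$, and the answers of $\Xi$ for the $t$ indices in $J$. If $\lambda$ is the total length of these answers, then
\[
tL=I(W_J;Y_S)+H(W_J\mid Y_S)\le K\Delta+\sum_{a\in S}\eta_a+\lambda .
\]
Take the expectation over the queries. We have $\mathbb E\lambda=D_\Gamma+tD_\Xi$, and $\Pr[a\in S]\le t\pi_a$ by the union bound. By (\ref{eq:weights}),
\[
tL\le K\Delta+\frac{t\,\omega_\Lambda}{b}+D_\Gamma+tD_\Xi ,
\]
which implies (\ref{eq:t}).

{\it (3) Choose $t$.}
Put $G=L-R^*D$ and $B=D+K\Delta$. Then $0<G\le L\le B$. Let $t=\lceil2B/G\rceil$, so that $t\le3B/G$. If $t\le M$, then $\lfloor M/t\rfloor\ge M/(2t)$, and (\ref{eq:t}) gives $G\le G/2+2t\omega/M$. Hence
\[
\omega\ge\frac{GM}{4t}\ge\frac{G^2M}{12B}.
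\]
If $t>M$, then $G^2M/(12B)<G/4\le L\le\omega$. This proves (\ref{eq:lower}). For $\Delta=0$, substitute $G=(R-R^*)D$ and use $D\ge L$.
\end{proof}

When $N\le K+T$, the access number is large at every rate.

\begin{proposition}\label{prop:small}
If $N=K+T$, every scheme on a code with excess $\Delta$ satisfies $\omega(\omega+K\Delta)\ge ML^2/12$. If $N<K+T$, every scheme on an MDS code satisfies $\omega\ge ML/K$.
\end{proposition}
\begin{proof}
Let every server return the symbols it reads. This preserves correctness, privacy and $\omega$, and makes $D=\omega$. The first claim is now (\ref{eq:lower}) with $R^*=0$.

For the second claim, fix a possible value of $Q^\Gamma$ with $|\Gamma|=T$. By privacy it can be completed to a query tuple for every $\theta$. So the answers of $\Gamma$, together with the entire contents of the other $N-T\le K-1$ servers, determine $W$. These answers therefore contain at least $ML/K$ symbols.
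\end{proof}

For example, take two servers that each hold an arbitrary injective encoding of an $n$-bit database in $n+O(\sqrt n)$ bits. If their read positions depend only on their queries, they must read $\Omega(\sqrt n)$ bits. This may be compared with the upper bound $n^{0.82}$ for $n+1$ bits of storage in \cite{HR2}.

\section{General coded PIR schemes with $R=R^*$ and $\omega=O(L)$}\label{sec4}

We now show that the rate $R^*$ is attained. A parameter $s$ trades access against sub-packetization.

\begin{theorem}\label{thm:main}
Let $N>K+T$, $q\ge N$, and let $s$ be an integer with $4N\le s\le M$. There are an $[N,K]$ MDS code and a linear PIR scheme with
\[
R=R^*,\qquad \omega\le10N^2\binom NT\frac{ML}{s},\qquad \log L=O(s\log^4s).
\]
In particular, $s=M$ gives $\omega\le10N^2\binom NT L$.
\end{theorem}

\subsection{An example}

\begin{example}
Let $N=3$, $K=T=1$, $\F=\F_3$ and $(\alpha_1,\alpha_2,\alpha_3)=(0,1,2)$. Here $y_i\equiv y'_i$ means $\sum_iy_i=\sum_iy_i'$, so the user simply adds the three answers. The user writes $e_\theta=x_1+x_2+x_3$ at random and sends $x_i$ to the two servers other than $\Serv{i}$.

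Let $a$ be one part of the database, and let $x\cdot a$ be the linear combination of its records with coefficient vector $x=x_3$. Suppose there is a hint $Pa$, independent of $x$, such that $x\cdot a=U_xPa+V_xa$, where $U_x$ and $V_x$ have few nonzero columns. Let $b$ be another part of the database, of the same length as $Pa$. The two servers that know $x$ act as follows.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & $\Serv{1}$ & $\Serv{2}$\\\hline
stored data used & $a,\ \ b+Pa$ & $b$\\\hline
term added to the answer & $U_x(b+Pa)+V_xa$ & $-U_xb$\\\hline
\end{tabular}
\end{center}
The two terms sum to $x\cdot a$. Both servers read few symbols, and $\Serv{1}$ stores no more than before. Treating $x_1$ and $x_2$ in the same way gives $e_\theta\cdot a$ at rate $1/3=R^*$.
\end{example}

It remains to construct the hints, and to arrange them so that the carrier $b$ can also be retrieved.

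\subsection{Hints for linear combinations}

For a finite set $Z$, a vector $w\in\F^{[M]\times Z}$ and $x\in\F_p^M$, define $x\cdot w\in\F^Z$ by $(x\cdot w)(z)=\sum_jx_jw(j,z)$.

The next lemma is a coded caching scheme \cite{MN,YCTC} in which every possible $x$ is a user. The user's cache becomes the set of data symbols read, and the broadcast becomes the hint. To keep $Z$ small we use nearly orthogonal vectors, following the Ruzsa--Szemer\'edi graphs of Fischer et al.\ \cite{FLNRRS}. Graphs of this kind were applied to caching in \cite{STD}.

\begin{lemma}\label{lem:hint}
Let $1\le s\le M$, $m=\lceil M/s\rceil$, $r=2^h\ge2$ and $n=\lceil64h^2s\ln p\rceil$. There are a set $Z$ of size $(2n)^{nh}$ and a linear map $P:\F^{[M]\times Z}\to\F^{mr|Z|}$ with the following property. For every $x\in\F_p^M$ there are matrices $U_x$ and $V_x$, with at most $m|Z|$ and $2M|Z|/r$ nonzero columns respectively, such that
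\begin{equation}\label{eq:hint}
x\cdot w=U_xPw+V_xw\qquad\text{for all }w\in\F^{[M]\times Z}.
\end{equation}
\end{lemma}
\begin{proof}
First let $M=s$. Choose $u_x\in\{1,-1\}^n$ for $x\in\F_p^s$ independently and uniformly. By Hoeffding's inequality, a given pair $x\ne x'$ has $|\langle u_x,u_{x'}\rangle|>n/(4h)$ with probability at most $2e^{-n/(32h^2)}\le2p^{-2s}$. There are fewer than $p^{2s}/2$ pairs, so we can fix a choice for which this never happens.

Let $Z_0=(\mathbb Z/2n\mathbb Z)^n$. The map $z\mapsto\langle u_x,z\rangle$ is a homomorphism from $Z_0$ onto $\mathbb Z/2n\mathbb Z$. Let $B_x$ be the preimage of $\{0,\dots,n-1\}$. Let $A_x$ be the preimage of the residues of the integers between $-n/(4h)$ and $n-1+n/(4h)$. Then:
\begin{itemize}
\item[(a)] $B_x$ and $B_x+u_x$ partition $Z_0$, because $\langle u_x,u_x\rangle=n$;
\item[(b)] $A_x$ contains $B_x$, and contains $B_x+u_{x'}$ for every $x'\neq x$;
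\item[(c)] $|A_x|\le\frac12\big(1+\frac1{2h}\big)|Z_0|$.
\end{itemize}
Put $Z=Z_0^h$. For $g\in\{0,1\}^h$ write $gu_x=(g_1u_x,\dots,g_hu_x)\in Z$. Define the $r|Z|$ entries of the hint by
\[
(Pw)(y,g)=\sum_{x'\in\F_p^s}(x'\cdot w)(y+gu_{x'}),\qquad y\in Z,\ g\in\{0,1\}^h .
\]
Fix $x$. By (a), every $z\in Z$ equals $y+gu_x$ for a unique pair $(y,g)$ with $y\in B_x^h$. For this pair,
\[
(x\cdot w)(z)=(Pw)(y,g)-\sum_{x'\ne x}(x'\cdot w)(y+gu_{x'}).
\]
This defines row $z$ of $U_x$ and of $V_x$. Each row of $U_x$ has one nonzero entry, so $U_x$ has at most $|Z|$ nonzero columns. By (b), all points $y+gu_{x'}$ in the sum lie in $A_x^h$. By (c), $|A_x^h|\le e^{1/2}|Z|/r$. So $V_x$ has at most $2s|Z|/r$ nonzero columns.

For general $M$, split $[M]$ into $m$ groups of size at most $s$, and pad each group with zeros. Concatenate the hints of the groups and add their identities (\ref{eq:hint}). Each group accounts for at most $|Z|$ nonzero columns of $U_x$, and each record for at most $2|Z|/r$ nonzero columns of $V_x$.
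\end{proof}

\subsection{Formal description of the general scheme}\label{sec4c}

Take $s$ and $r$ in Lemma \ref{lem:hint} such that
\begin{equation}\label{eq:fit}
Nmr\le M .
\end{equation}

{\it Storage.} Each record has $\ell=N|Z|$ stripes, divided into $N$ \emph{regions} of $|Z|$ stripes. Let $f_\rho\in\cP_K^{[M]\times Z}$ collect region $\rho$ of all records. By (\ref{eq:fit}), the set $[M]\times Z$ contains $N$ disjoint blocks of $mr|Z|$ positions. Let $E_\rho$ place a hint vector in the $\rho$th block and put zeros elsewhere. Then $E_\rho^\top E_{\rho'}$ is the identity for $\rho=\rho'$ and zero otherwise. In region $k$, $\Serv{i}$ stores
\begin{equation}\label{eq:code}
X^{(i)}_k=f_k(\alpha_i)+[i=k]\sum_{\rho\ne i}E_\rho Pf_\rho(\alpha_i).
\end{equation}
Thus $\Serv{i}$ piggybacks, in the sense of \cite{RSR}, the hints for its other regions onto region $i$. Those other regions are stored unchanged, so the server can undo the addition. Hence (\ref{eq:code}) is a re-encoded Reed--Solomon code.

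{\it Queries.} We describe a selector for $\theta\in[M]$ and $j\in[N]$. The user picks vectors $x_\Gamma\in\F_p^M$, one for each $T$-subset $\Gamma\subseteq[N]$, uniformly subject to $\sum_\Gamma x_\Gamma=e_\theta$. It sends $x_\Gamma$ to every server outside $\Gamma$. This is replicated secret sharing \cite{ISN}. The index $j$ is public.

{\it Computation.} As in the share conversion of \cite{CDI}, put $v_\Gamma(\alpha)=\prod_{i\in\Gamma}(\alpha-\alpha_i)$. For each $\Gamma$, each $\rho\in[N]$ and each $k\in[N]\setminus(\Gamma\cup\{\rho\})$, $\Serv{i}$ computes
\begin{equation}\label{eq:term}
y_i^{\Gamma,\rho,k}=\frac{v_\Gamma(\alpha_i)}{v_\Gamma(\alpha_k)}\,U_{x_\Gamma}E_\rho^\top X^{(i)}_k+[i=k]\,V_{x_\Gamma}X^{(i)}_\rho .
\end{equation}
This vector is zero for $i\in\Gamma$, so those servers do not need $x_\Gamma$.

Since $|\Gamma\cup\{\rho\}|\le T+1$, there is a polynomial $\psi_{\Gamma,\rho}$ of degree at most $T$ with $\psi_{\Gamma,\rho}(\alpha_k)=[k=j]$ for all $k\in\Gamma\cup\{\rho\}$. Put $\lambda^{\Gamma,\rho}_k=[k=j]-\psi_{\Gamma,\rho}(\alpha_k)$ for $k\in[N]$. This number is zero for $k\in\Gamma\cup\{\rho\}$. The output of $\Serv{i}$ is $y_i=(y_{i,\rho})_{\rho\in[N]}\in\F^\ell$, where
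\[
y_{i,\rho}=\sum_\Gamma\ \sum_{k\notin\Gamma\cup\{\rho\}}\lambda_k^{\Gamma,\rho}\,y_i^{\Gamma,\rho,k}.
\]

\subsection{Parameters and properties of the scheme}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $r$ be the largest power of two not exceeding $s/(2N)$. Then $r\ge2$ and $r>s/(4N)$. Since $m\le2M/s$, condition (\ref{eq:fit}) holds.

{\it Privacy.} No server in a $T$-set $\Gamma$ receives $x_\Gamma$. The remaining vectors $x_{\Gamma'}$ are independent and uniform for every $\theta$.

{\it Correctness.} Let $k\notin\Gamma\cup\{\rho\}$ and $x=x_\Gamma$. By (\ref{eq:code}),
\[
E_\rho^\top X_k^{(i)}=E_\rho^\top f_k(\alpha_i)+[i=k]\,Pf_\rho(\alpha_i)
\qquad\text{and}\qquad X_\rho^{(k)}=f_\rho(\alpha_k).
\]
Substituting in (\ref{eq:term}) and using (\ref{eq:hint}), we get
\[
y_i^{\Gamma,\rho,k}=\frac{v_\Gamma(\alpha_i)}{v_\Gamma(\alpha_k)}\,U_xE_\rho^\top f_k(\alpha_i)+[i=k]\;x\cdot f_\rho(\alpha_i)
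\ \equiv\ [i=k]\;x\cdot f_\rho(\alpha_i),
\]
because the entries of $v_\Gamma f_k$ have degree less than $K+T$. The entries of $\psi_{\Gamma,\rho}f_\rho$ also have degree less than $K+T$. Hence
\[
\sum_{k\notin\Gamma\cup\{\rho\}}\lambda_k^{\Gamma,\rho}y_i^{\Gamma,\rho,k}
\ \equiv\ \lambda_i^{\Gamma,\rho}\;x_\Gamma\cdot f_\rho(\alpha_i)\ \equiv\ [i=j]\;x_\Gamma\cdot f_\rho(\alpha_i).
\]
Summing over $\Gamma$ gives $y_{i,\rho}\equiv[i=j]\,e_\theta\cdot f_\rho(\alpha_i)$. Since $e_\theta\cdot f_\rho$ is region $\rho$ of record $\theta$, we have a selector.

{\it Access number.} For one triple $(\Gamma,\rho,k)$, the number of symbols read in (\ref{eq:term}) by all servers is at most
\[
Nm|Z|+\frac{2M|Z|}{r}\le\frac{10NM|Z|}{s}=\frac{10M\ell}{s}.
\]
There are at most $N^2\binom NT$ triples. Lemma \ref{lem:star} now gives the rate $R^*$ and the stated bound on $\omega$.

{\it Sub-packetization.} We have $L=K(N-K-T)N|Z|$, $h=O(\log s)$ and $n=O(s\log^2s)$. So $\log|Z|=nh\log(2n)=O(s\log^4s)$.
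\end{proof}

The same code matches Proposition \ref{prop:small} in the boundary case.

\begin{theorem}\label{thm:boundary}
Let $N=K+T$, $q\ge N$ and $M\ge N^2$. There are an $[N,K]$ MDS code and a linear PIR scheme with $\omega\le\big(N^2+4\binom NT\big)\sqrt M\,L$ and $\log L=O(M\log^4M)$.
\end{theorem}
\begin{proof}
Let $s=M$, and let $r$ be the largest power of two not exceeding $\sqrt M$. Then $m=1$, $r\ge2$ and (\ref{eq:fit}) holds. Use the code (\ref{eq:code}), with $L=KN|Z|$, and the queries of Section \ref{sec4c}. In every region, $\Serv{i}$ returns its symbols in all $N$ blocks. For each $\Gamma$ not containing $i$, it also returns, in every region, its symbols at the nonzero columns of $V_{x_\Gamma}$.

In region $k$, the $N-1\ge K$ servers other than $\Serv{k}$ store plain shares. So the user learns all stripes in the blocks, and by subtraction learns $Pf_\rho(\alpha_k)$ for all $k\ne\rho$. Interpolation gives $Pf_\rho$, and all piggybacks can now be removed. The $K$ servers outside $\Gamma$ then supply $K$ evaluations of $V_{x_\Gamma}f_\rho$. By (\ref{eq:hint}) the user obtains $x_\Gamma\cdot f_\rho$, and the sum over $\Gamma$ is region $\rho$ of $W_\theta$.

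The number of symbols read is at most $N^3r|Z|+\binom NT KN\cdot2M|Z|/r$. The bound follows from $\sqrt M/2<r\le\sqrt M$.
\end{proof}

\begin{corollary}\label{cor:final}
Fix $N,K,T$ and $q\ge N$. Let $a(M,R)$ be the infimum of $\omega/L$ over all $L$, all $[N,K]$ MDS codes, and all schemes of Section \ref{sec2} with rate at least $R$. As $M\to\infty$:
\begin{itemize}
\item[(i)] If $N>K+T$, then $a(M,R)=\Theta(1)$ for $R\le R^*$, and $a(M,R)\ge(R-R^*)^2M/12$ for $R>R^*$.
\item[(ii)] If $N=K+T$, then $a(M,0)=\Theta(\sqrt M)$.
\item[(iii)] If $N<K+T$, then $a(M,0)=\Theta(M)$.
\end{itemize}
\end{corollary}
\begin{proof}
The lower bounds are $\omega\ge L$, Theorem \ref{thm:lower} and Proposition \ref{prop:small}. The upper bounds come from Theorems \ref{thm:main} and \ref{thm:boundary}, and from downloading the entire contents of $K$ servers.
\end{proof}

\section{Schemes with constant sub-packetization for $T=1$}\label{sec5}

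Theorem \ref{thm:main} needs long records to save a large factor. Without collusion, a polynomial factor can be saved at the optimal rate with records of constant length.

\begin{theorem}\label{thm:short}
Let $T=1$, $N\ge K+2$ and $q\ge N$. There is $\delta=\delta(N,p)>0$ such that, for all sufficiently large $M$, there are an $[N,K]$ MDS code and a linear PIR scheme with
\[
L=K(N-K-1),\qquad R=1-\frac{K+1}{N},\qquad\omega=O(M^{1-\delta}).
\]
Each query consists of $O(M^{1-\delta})$ positions and coefficients, and each server performs $O(M^{1-\delta})$ field operations.
\end{theorem}

\subsection{Sparse sharing of a unit vector}

We take a tensor power of one fixed instance of Lemma \ref{lem:hint}. The terms of the power are grouped by their most frequent type of factor, as in the Croot--Lev--Pach lemma \cite{CLP} and the non-rigidity of Kronecker powers \cite{Alm}.

\begin{lemma}\label{lem:sparse}
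There are constants $C,\delta>0$, depending only on $N$ and $p$, with the following property. For every $M\ge2$ there is a subspace $\cH\subseteq\F^M$, and for each $\theta\in[M]$ there are random sets $S_1,\dots,S_N\subseteq[M]$, such that
\begin{itemize}
\item[(i)] $\dim\cH$ and all $|S_k|$ are always at most $CM^{1-\delta}$;
\item[(ii)] $e_\theta\in\cH+\F^{S_1}+\dots+\F^{S_N}$ always holds;
\item[(iii)] for each $i$, the distribution of $(S_k)_{k\ne i}$ does not depend on $\theta$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $r$ be the least power of two with $r\ge12(N+1)$, and put $s=r^2/2$ and $\varepsilon=2/r$. Apply Lemma \ref{lem:hint} to a single group of $s$ records, and let $B=[s]\times Z$. The row space $\cH_0\subseteq\F^B$ of $P$ has dimension at most $r|Z|=\varepsilon|B|$.

Given $a=(j,z)\in B$, choose $x_1,\dots,x_N\in\F_p^s$ uniformly with sum $e_j$. Let $G_k\subseteq B$ be the set of nonzero columns of $V_{x_k}$, so that $|G_k|\le\varepsilon|B|$. Summing row $z$ of (\ref{eq:hint}) over $x_1,\dots,x_N$ gives
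\begin{equation}\label{eq:base}
e_a\in\cH_0+\F^{G_1}+\dots+\F^{G_N}.
\end{equation}
Any $N-1$ of the $x_k$ are independent and uniform. So any $N-1$ of the $G_k$ have a joint distribution that does not depend on $a$.

Let $C=|B|^{N+1}$, $t=\lceil\log_CM\rceil$ and $t'=(N+1)t$. Identify $[M]$ with a subset of $B^{t'}$. For $\theta=(a_1,\dots,a_{t'})$, draw sets $G_{1,u},\dots,G_{N,u}$ as above for each $a_u$, independently over $u\in[t']$. Define
\[
S_k=\{b\in B^{t'}:\ b_u\in G_{k,u}\text{ for at least }t\text{ indices }u\}.
\]
Let $\cH$ be the sum of all tensor products with $t$ factors $\cH_0$ and $t'-t$ factors $\F^B$. Property (iii) holds because $S_k$ depends only on $G_{k,1},\dots,G_{k,t'}$.

Expand $e_\theta=e_{a_1}\otimes\dots\otimes e_{a_{t'}}$ using (\ref{eq:base}). In each term, one of the $N+1$ types of summand occurs at least $t$ times. So each term lies in $\cH$ or in some $\F^{S_k}$, which proves (ii).

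Finally, $\dim\cH$ and $|S_k|$ are at most
\[
\binom{t'}{t}\varepsilon^t|B|^{t'}\le\big(e(N+1)\varepsilon\big)^tC^t\le(C/2)^t\le(CM)^{1-\delta},\qquad\text{where }\delta=\frac1{\log_2C}.
\]
Projecting onto the coordinates in $[M]$ preserves all three properties.
\end{proof}

\subsection{Proof of Theorem \ref{thm:short}}

\begin{proof}
By Lemma \ref{lem:star}, it suffices to give a selector with $\ell=1$ and cost $O(M^{1-\delta})$.

{\it Storage.} Take $\cH$ from Lemma \ref{lem:sparse} and let $\kappa=\dim\cH$. For large $M$ we have $N\kappa<M$. Partition $[M]$ into blocks $I_0,I_1,\dots,I_N$ with $|I_k|=\kappa$ for $k\ge1$. Let $f_k\in\cP_K^{I_k}$ be the column vector of the stripes in block $k$. Let $H$ be a $\kappa\times|I_0|$ matrix whose rows span the projection of $\cH$ onto $I_0$. Then $\Serv{i}$ stores
\[
X_0^{(i)}=f_0(\alpha_i),\qquad X_k^{(i)}=f_k(\alpha_i)+[i=k]\,Hf_0(\alpha_i)\quad(k\in[N]).
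\]
This is a re-encoded Reed--Solomon code.

{\it Queries.} Fix $\theta$ and $j$, and put $\beta_i=[i=j]$. Let the row vector $e^{k}$ be the restriction of $e_\theta$ to $I_k$. The user draws the sets of Lemma \ref{lem:sparse} and replaces each $S_k$ by $S_k\cap I_0$. By (ii) it can write
\[
e^0=\sigma H+\sum_{k=1}^N\tau_k,\qquad\sigma\in\F^\kappa,\quad\tau_k\in\F^{S_k}.
\]
It then picks independent uniform vectors $\xi,\nu_1,\dots,\nu_N\in\F^\kappa$ and $\mu_k\in\F^{S_k}$ for $k\in[N]$. The query to $\Serv{i}$ lists the nonzero entries of
\begin{align*}
u_0^{(i)}&=\sum_{k=1}^N\big((\beta_i-\beta_k)\tau_k+(\alpha_i-\alpha_k)\mu_k\big),\\
u_k^{(i)}&=\xi+\beta_k\sigma+(\beta_i-\beta_k)e^k+(\alpha_i-\alpha_k)\nu_k\qquad(k\in[N]).
\end{align*}
The server computes $y_i=\sum_{k=0}^Nu_k^{(i)}X_k^{(i)}$. The query has at most $2NCM^{1-\delta}$ nonzero entries. This bounds the reads and, up to a factor of two, the field operations.

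{\it Privacy.} Condition on $S_1,\dots,S_N$, $\sigma$ and the $\tau_k$. In $u_0^{(i)}$ the term $k=i$ vanishes, and the other terms are independent and uniform on $\F^{S_k}$. So $u_0^{(i)}$ is uniform among the vectors supported on $\bigcup_{k\ne i}S_k$. The vector $u_i^{(i)}=\xi+\beta_i\sigma$ is masked by $\xi$, and for $k\in[N]\setminus\{i\}$ the vector $u_k^{(i)}$ is masked by $\nu_k$. Hence $u_1^{(i)},\dots,u_N^{(i)}$ are uniform, and are independent of each other and of $u_0^{(i)}$. The conditional distribution of the query thus depends only on $(S_k)_{k\ne i}$, and privacy follows from (iii).

{\it Correctness.} By the definition of the storage,
\[
y_i=\big(u_0^{(i)}+u_i^{(i)}H\big)f_0(\alpha_i)+\sum_{k=1}^Nu_k^{(i)}f_k(\alpha_i).
\]
The coefficients are
\begin{align*}
u_0^{(i)}+u_i^{(i)}H&=\beta_ie^0+\Big(\xi H+\sum_{k=1}^N\big((\alpha_i-\alpha_k)\mu_k-\beta_k\tau_k\big)\Big),\\
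u_k^{(i)}&=\beta_ie^k+\Big(\xi+\beta_k\sigma-\beta_ke^k+(\alpha_i-\alpha_k)\nu_k\Big).
\end{align*}
Each expression in large parentheses is the value at $\alpha_i$ of a vector of polynomials of degree at most one, the same for all $i$. Its product with a vector of stripes has degree at most $K$. Therefore $y_i\equiv\beta_i\,c_\theta(\alpha_i)$, as required.
\end{proof}

\section{Conclusions}\label{sec6}

We studied the access number of one-round PIR from MDS coded servers with no extra storage, where the code may be chosen freely and the read positions depend only on the queries. For $N>K+T$ and $q\ge N$, the optimal rate under sublinear access is $1-(K+T)/N$. At this rate the servers need only read a constant multiple of the record length, provided that the records are long. At any fixed higher rate, the linear bound of \cite{XZ} persists up to a constant factor for every MDS code.

The constructions are asymptotic. Theorem \ref{thm:main} bounds the number of reads but not the arithmetic, and in Theorem \ref{thm:short} the exponent $\delta$ is small and the implied constant is very large. We have not determined the best constant in $\omega=O(L)$, or whether $\omega=O(L)$ is possible at the rate $R^*$ with $L$ polynomial in $M$. Theorem \ref{thm:lower} gives the same threshold when the excess is $O(L)$, but it weakens as the excess grows, and it does not cover servers that choose their reads adaptively.

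\end{document}
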